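\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{enumitem}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\PI}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\w}[1]{\widetilde{#1}}
\newcommand{\la}{\lambda}
\newcommand{\noi}{\noindent}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\dist}{dist}

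\begin{document}

\title{Bound states and quadratic programming with several quadratic constraints in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quadratic programs with $m$ quadratic constraints in a Hilbert space, assuming that some Lagrangian Hessian is positive definite, but assuming neither convexity nor strong duality. The existence of minimizers for all feasible data is related to the number of nonpositive eigenvalues, counted over the reals, of the Lagrangian Hessians whose essential spectrum starts at zero. At least $m$ are needed at almost every such multiplier in the interior of the multiplier cone. Under a condition on the boundary multipliers and a curvature condition, the count gives a necessary and sufficient criterion. For up to three constraints in a complex space, or two in a real one, we obtain a criterion without the curvature condition. For every $m$, and without either condition, we characterize the Hessians for which solvability survives small perturbations, and show that they are dense among those considered. A version for Hessians with non-closed ranges corrects the known criterion for one constraint.
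\end{abstract}

\section{Introduction}

Minimizing a quadratic function on a set cut out by finitely many quadrics is a basic problem of non-convex optimization. It includes the trust region subproblems \cite{More,Yuan}, and in infinite dimensions it arises in control under integral quadratic constraints \cite{Yak} and in learning with indefinite kernels \cite{Oglic}. In a Hilbert space even the attainment of the minimum is delicate, because the feasible set need not be weakly closed and the objective need not be weakly lower semicontinuous.

Let $A_0,\dots,A_m$, $m\geq1$, be bounded selfadjoint operators on an infinite dimensional Hilbert space $\HH$, and fix $\mc{J}\subseteq\{1,\dots,m\}$. For $a_0,\dots,a_m\in\HH$ put
\[
f_i(x)=\PI{A_ix}{x}+2\real\PI{a_i}{x},\qquad i=0,\dots,m.
\]

\begin{prob}\label{pb}
Given $a_0,\dots,a_m\in\HH$ and $\beta\in\RR^m$, decide the existence of
\[
\min f_0(x)\quad\text{subject to}\quad f_i(x)\leq\beta_i\ \ (i\in\mc{J}),\qquad f_i(x)=\beta_i\ \ (i\in\{1,\dots,m\}\setminus\mc{J}).
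\]
\end{prob}

We say that Problem \ref{pb} is {\it solvable for all data} if it has a minimizer for every choice of $a_0,\dots,a_m,\beta$ for which the feasible set is not empty. This is a property of the operators $A_i$, and our purpose is to express it in spectral terms.

The closest work is that of Gonzalez Zerbo, Maestripieri and Mart\'{\i}nez Per\'{\i}a \cite{GMM}, who treat one constraint. If $A_0$ and $A_1$ are indefinite and some $A_0+tA_1$ is positive definite, their criterion is that $A_0+tA_1$ have a nontrivial kernel at both endpoints of the interval on which it is positive semidefinite \cite[Thm.~4.11]{GMM}. Their proof uses that the Lagrangian Hessian at a minimizer is positive semidefinite. This already fails for two constraints in a real space \cite{Yuan,PengYuan}. The results on several constraints that we know of take one of two routes. Some restore weak compactness through convex constraints and a Legendre objective \cite{DongTam}. Others impose a structure under which an S-lemma holds \cite{BB,GMM2}. See also \cite{CFM} for sufficient conditions for two quadratic functions to have a closed joint range.

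We allow a duality gap. Our standing assumption is that $P(\mu)$ is positive definite for some multiplier $\mu$, where $P(\la)=\sum_{i=0}^m\la_iA_i$ and a multiplier is a nonzero vector with $\la_i\geq0$ for $i\in\mc{J}\cup\{0\}$. This holds for nearest point problems, and whenever one constraint is a ball or a sphere. We call a multiplier {\it proper} if these inequalities are strict, and a {\it threshold} if the essential spectrum of $P(\la)$ starts at zero. The {\it bound states} of a threshold are the eigenvectors of $P(\la)$ with nonpositive eigenvalues. They are counted over $\RR$, so that in a complex space each eigenvalue counts twice.

The main result says that $m$ constraints require $m$ bound states. A threshold is {\it regular} if it satisfies a curvature inequality (Definition \ref{def_regular}); almost every threshold with finitely many negative eigenvalues does. We prove the following.
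\begin{enumerate}[label=\roman*)]
\item If Problem \ref{pb} is solvable for all data, then every regular proper threshold has at least $m$ bound states. The converse holds provided that the proper thresholds with at most $m-2$ negative eigenvalues are regular and that the remaining multipliers satisfy Hypothesis \ref{hyp2} (Theorem \ref{teo_main}). Both provisos are automatic for $m=1$.
\item For $m\leq3$ in a complex space, and $m\leq2$ in a real one, Hypothesis \ref{hyp2} alone yields a necessary and sufficient condition (Theorem \ref{teo_pocos}). An example shows that it cannot be expressed by counting eigenvalues only.
\item For every $m$, with no further assumption, Problem \ref{pb} is solvable for all data for every tuple near $(A_0,\dots,A_m)$ if and only if every threshold has at least $m$ negative eigenvalues. Such tuples are open and dense among those satisfying the standing assumption (Theorem \ref{teo_estable}).
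\end{enumerate}
We also consider pencils with non-closed ranges, the setting of \cite[Thm.~4.10]{GMM}. There we give necessary conditions and sufficient conditions, which coincide for one constraint with indefinite operators. They show that a condition is missing from that theorem (Example \ref{ex_contra}).

Two of the ideas we use have a history. Recovering compactness by comparing a Morse index bound with the number of bound states is the method of Lions for the Hartree--Fock equations \cite{Lions}. Index bounds without constraint qualifications belong to the theory of abnormal extrema \cite{Arut,AS}. What is added here is the exact count, the proof that it is necessary, and the role of curvature.

Section \ref{sec_pencils} is about thresholds and their regularity. Section \ref{sec_problem} describes, for fixed data, how a minimizing sequence can lose compactness. Section \ref{sec_conditions} contains the criteria. The multiplier rule used in Section \ref{sec_problem} is proved in the Appendix.

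\section{Some results on linear operator pencils with several parameters}\label{sec_pencils}

Throughout, $\HH$ is an infinite dimensional separable Hilbert space over $\FF=\RR$ or $\CC$, and operators on $\HH$ are $\FF$-linear. Subspaces, dimensions and linear maps into $\RR^k$ are understood over $\RR$, and orthogonality refers to $\real\PI{\cdot}{\cdot}$. We write $\Pi_E$ for the orthogonal projection onto $E$, and $R(T)$, $N(T)$ for the range and the kernel of $T$. Positive definite means positive and invertible. The letter $C$ stands for constants that may change from line to line.

Set $q(x)=(\PI{A_ix}{x})_{i=0}^m\in\RR^{m+1}$, so that $\la\cdot q(x)=\PI{P(\la)x}{x}$. For $p\in\RR^{m+1}$ write $p'=(p_1,\dots,p_m)$. Let
\begin{align*}
\KK&=\{\xi\in\RR^{m+1}:\ \xi_i\geq0\text{ for }i\in\mc{J}\cup\{0\},\ \xi_i=0\text{ otherwise}\},\\
\Lambda&=\{\la\in\RR^{m+1}\setminus\{0\}:\ \la_i\geq0\text{ for }i\in\mc{J}\cup\{0\}\}.
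\end{align*}
Then $\la\cdot\xi\geq0$ for $\la\in\Lambda$ and $\xi\in\KK$. If $\la$ is proper, then $|\xi|\leq C\,\la\cdot\xi$ on $\KK$, and $p\mapsto p'$ is an isomorphism of $\la^\perp$ onto $\RR^m$.

\begin{hyp}\label{hyp1}
There exists $\mu\in\Lambda$ such that $P(\mu)$ is positive definite.
\end{hyp}

This is assumed everywhere except in Subsection \ref{sub_rangos}. We fix $\mu$. The change of variable $x\mapsto P(\mu)^{1/2}x$ replaces the $A_i$ by congruent operators and does not affect solvability for all data. Hence we assume that
\[
P(\mu)=I,\qquad\text{that is,}\qquad\mu\cdot q(x)=\|x\|^2.
\]

The {\it joint essential numerical range} $W_e$ is the set of limits $\lim q(z_k)$, where $(z_k)$ is a weakly null sequence of unit vectors; see \cite{LiPoon}. It is a compact subset of the hyperplane $\mu\cdot p=1$. By Weyl's criterion,
\[
\Sigma(\la):=\min\sigma_{ess}(P(\la))=\min_{w\in W_e}\la\cdot w.
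\]
Projecting a weakly null sequence onto a closed subspace of finite codimension changes it by a sequence that tends to zero in norm. By induction this gives the following standard fact.

\begin{lema}\label{lema_sucesion}
Let $(w^k)$ be a sequence in $W_e$, $E$ a finite dimensional subspace and $\delta>0$. There is an orthonormal sequence $(z_k)$ in $E^\perp$ such that $|q(z_k)-w^k|\leq\delta$, and $\PI{A_iz_k}{z_l}=0$ for all $i$ and $k\neq l$.
\end{lema}

Let $\EE_\la$ be the spectral subspace of $P(\la)$ for $(-\infty,0)$, let $\N_\la=N(P(\la))$, and put
\[
\kappa(\la)=\dim\EE_\la,\qquad n(\la)=\dim\EE_\la+\dim\N_\la.
\]
A {\it threshold} is a $\la\in\Lambda$ with $\Sigma(\la)=0$. It is never a multiple of $\mu$, and the set
\[
W_e(\la):=\{w\in W_e:\ \la\cdot w=0\}
\]
is not empty. Since $\kappa(\la)<\infty$ implies $\Sigma(\la)\geq0$, every $\la\in\Lambda$ with $\kappa(\la)<\infty$ that is orthogonal to a point of $W_e$ is a threshold. The sign of $\Sigma$ and the numbers $\kappa$ and $n$ are invariant under congruence. The next notion refers to the normalized pencil.

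\begin{defi}\label{def_regular}
A threshold $\la$ is {\it regular} if $\kappa(\la)<\infty$ and there are $w\in\RR^{m+1}$ and $C>0$ such that
\begin{equation}\label{eq_regular}
|q(x)-w|^2\leq C\,\la\cdot q(x)\qquad\text{for every unit vector }x\perp\EE_\la.
\end{equation}
\end{defi}

Thus the joint numerical range of the compressions to $\EE_\la^\perp$ lies in a ball tangent to the hyperplane $\la^\perp$. Applying \eqref{eq_regular} to weakly null sequences, and to vectors of $\N_\la$, we get
\begin{equation}\label{eq_escalar}
W_e(\la)=\{w\}\qquad\text{and}\qquad q(h)=\|h\|^2w\quad\text{for every }h\in\N_\la.
\end{equation}

The thresholds lie on the Lipschitz hypersurface $\{\eta-\Sigma(\eta)\mu:\eta\in\mu^\perp\}$. ``Almost every'' refers to its surface measure.

\begin{prop}\label{prop_ae}
Almost every threshold with $\kappa(\la)<\infty$ is regular. If $m=1$, every such threshold is regular.
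\end{prop}

\begin{proof}
For $k\geq1$ let $s_k(\la)$ be the infimum of $\la\cdot\sum_{j=1}^kq(x_j)$ over the orthonormal systems $x_1,\dots,x_k$. This function is concave and Lipschitz, and $s_k(\la+t\mu)=s_k(\la)+kt$. By Alexandrov's theorem \cite[\S6.4]{EG}, a finite concave function has a second order Taylor expansion at almost every point. Apply it on $\mu^\perp$. For almost every $\eta\in\mu^\perp$, all the $s_k$ then have such an expansion at every point of $\eta+\RR\mu$.

Let $\la$ be a threshold on one of these lines, with $k:=\kappa(\la)+1<\infty$. Since $s_k$ is Lipschitz, there are $v\in\RR^{m+1}$ and $C>0$ with
\[
s_k(\la+\zeta)\geq s_k(\la)+v\cdot\zeta-C|\zeta|^2\qquad\text{for every }\zeta\in\RR^{m+1}.
\]
Let $u$ be the sum of the values of $q$ on an orthonormal basis of $\EE_\la$. Then $\la\cdot u$ is the sum of all the negative eigenvalues of $P(\la)$, so $s_k(\la)\geq\la\cdot u$. For a unit vector $x\perp\EE_\la$ we have $(\la+\zeta)\cdot(u+q(x))\geq s_k(\la+\zeta)$. With $w=v-u$ this gives
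\[
\la\cdot q(x)+\zeta\cdot(q(x)-w)+C|\zeta|^2\geq0.
\]
Minimizing over $\zeta$ yields \eqref{eq_regular}.

If $m=1$, define $w$ by $\la\cdot w=0$ and $\mu\cdot w=1$. Then $|q(x)-w|\leq C|\la\cdot q(x)|$ for unit vectors $x$, and \eqref{eq_regular} follows because $q$ is bounded on the unit sphere.
\end{proof}

\section{Quadratically constrained quadratic programming with several constraints}\label{sec_problem}

In this section the data are fixed and the feasible set is not empty. Write $F=(f_0,\dots,f_m)$ and $F'=(f_1,\dots,f_m)$; the prime never denotes a derivative. The Fr\'echet derivative $DF(y)$ is a linear map into $\RR^{m+1}$, and
\[
F(y+h)=F(y)+DF(y)h+q(h).
\]
A vector $x$ is feasible with $f_0(x)\leq t$ if and only if $F(x)\in(t,\beta)-\KK$.

A {\it relaxed solution} is a point $p$ with least $p_0$ among the points of $\overline{F(\HH)}$ that satisfy $p\in(p_0,\beta)-\KK$. The first lemma is an inhomogeneous analogue of Lancaster's description of the closure of a numerical range \cite{Lanc}.

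\begin{lema}\label{lema_relajado}
We have $\overline{F(\HH)}=\{F(y)+\sigma^2w:\ y\in\HH,\ \sigma\in\RR,\ w\in W_e\}$, and relaxed solutions exist. If $F(y)+\sigma^2w$ is a relaxed solution and $\sigma^2w\in\KK$, then $y$ solves Problem \ref{pb}.
\end{lema}

\begin{proof}
The function $\mu\cdot F(x)$ equals $\|x\|^2$ plus a linear term. So if $F(x_k)\to p$, the sequence $(x_k)$ is bounded, eventually by a constant depending only on an upper bound for $\mu\cdot p$. Along a subsequence, $x_k\rightharpoonup y$, $\|x_k-y\|\to\sigma$ and $q(x_k-y)\to\sigma^2w$ with $w\in W_e$. Hence $p=F(y)+\sigma^2w$. Conversely, $F(y+\sigma z_k)\to F(y)+\sigma^2w$ if $(z_k)$ is a weakly null sequence with $q(z_k)\to w$.

Since $\mu\cdot p\leq\mu\cdot(t,\beta)$ on $(t,\beta)-\KK$, the set $\overline{F(\HH)}\cap\big((t,\beta)-\KK\big)$ is compact. It is not empty for large $t$, so a relaxed solution $p$ exists. If $F(y)\in p-\KK$, then $y$ is feasible and $f_0(y)\leq p_0$.
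\end{proof}

\begin{lema}\label{lema_aprox}
Let $p=F(y)+\sigma^2w$ with $w\in W_e$, and assume that $R(DF'(y))+\RR\,\sigma w'=\RR^m$. Then every dense subspace $\mc{R}$ of $\HH$ contains vectors $x_k$ with $F'(x_k)=p'$ and $f_0(x_k)\to p_0$.
\end{lema}

\begin{proof}
Choose a finite dimensional $E\subseteq\mc{R}$ with $DF'(y)E=R(DF'(y))$. Choose $y_k,z_k\in\mc{R}$ with $y_k\to y$, $z_k\rightharpoonup0$ and $q(z_k)\to w$. On $E\oplus\RR$, the polynomials $(e,\tau)\mapsto F(y_k+e+\tau z_k)$ converge to $F(y+e)+\tau^2w$. The last $m$ components of the limit form a submersion at $(0,\sigma)$. By the implicit function theorem, for large $k$ there are $(e_k,\tau_k)\to(0,\sigma)$ with $F'(y_k+e_k+\tau_kz_k)=p'$.
\end{proof}

We need a multiplier rule that is valid without constraint qualifications and carries some non-local information. Let $y$ solve Problem \ref{pb}. A compact subset $S$ of a finite dimensional subspace is called {\it linked} (at $y$) if, for every linear map $J$ close enough in norm to $DF'(y)$, there are $h\in S$ and $\theta\in\RR$ such that
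\[
Jh+\theta q'(h)=0.
\]

\begin{prop}\label{prop_mult}
If $y$ solves Problem \ref{pb}, there exists $\la\in\Lambda$ such that $\la\cdot DF(y)=0$, $\kappa(\la)\leq m-1$, and $\max_{h\in S}\la\cdot q(h)\geq0$ for every linked set $S$.
\end{prop}

For $m=1$ and $m=2$, the bound on $\kappa(\la)$ goes back to \cite{More} and \cite{Yuan,PengYuan}, under constraint qualifications. Here it is only a tool. The proof in the Appendix is valid in any real Hilbert space.

The next theorem shows that compactness can be lost only at a threshold, and that this threshold has special properties.

\begin{thm}\label{teo_perdida}
Let $F(y)+\sigma^2w$ be a relaxed solution with $\sigma\neq0$ and $w\in W_e$, and let $\ell=DF(y)$. There is a threshold $\la$ with
\[
w\in W_e(\la),\qquad\la\cdot\ell=0,\qquad\kappa(\la)\leq m-1,
\]
which, if it is proper, has the following properties:
\begin{enumerate}[label=\roman*)]
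\item if $n(\la)\geq m$, there is a nonzero $h\in\N_\la$ with $\ell(h)\in\RR w$;
\item if $\kappa(\la)=m-1$, then $\la$ is regular.
\end{enumerate}
\end{thm}

\begin{proof}
On $\HH\oplus\RR$ consider $\w{F}(x,\tau)=F(x)+\tau^2w$. Its quadratic part $\w{q}(x,\tau)=q(x)+\tau^2w$ satisfies $\mu\cdot\w{q}=\|x\|^2+\tau^2$. Its range is contained in $\overline{F(\HH)}$, so $(y,\sigma)$ solves Problem \ref{pb} for $\w{F}$. Let $\la$ be given by Proposition \ref{prop_mult}. Stationarity means that $\la\cdot\ell=0$ and $\la\cdot w=0$. Thus $\la\cdot\w{q}(x,\tau)=\la\cdot q(x)$ and $\kappa(\la)\leq m-1$, and $\la$ is a threshold. The derivative of the constraints at $(y,\sigma)$ is
\[
J_0(h,\tau)=\ell'(h)+2\sigma\tau w'.
\]
From now on $\la$ is proper. In particular $w'\neq0$.

\smallskip

\noi{\it i)} Let $M\subseteq\EE_\la\oplus\N_\la$ have dimension $m$. Every linear map $M\oplus\RR\to\RR^m$ has a nontrivial kernel. Hence, for each $\delta>0$, the set of unit vectors $u\in M\oplus\RR$ with $|J_0u|\leq\delta$ is linked. Letting $\delta\to0$ we obtain a unit vector $(h,\tau)\in M\oplus\RR$ with $J_0(h,\tau)=0$ and $\la\cdot q(h)\geq0$. The inequality forces $h\in\N_\la$. The vector $\ell(h)+2\sigma\tau w$ lies in $\la^\perp$ and its last $m$ components vanish, so it is zero. Finally $h\neq0$, because $w\neq0$.

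\smallskip

\noi{\it ii)} By Proposition \ref{prop_ae} we may assume that $m\geq2$. On $\EE_\la$ we use the equivalent norm $\|t\|_-=|\la\cdot q(t)|^{1/2}$. Put $r_0=(\|P(\la)\|+1)^{1/2}$. As $\sigma w'\neq0$, we can choose $T$ large, and then $\delta_0,\theta_0>0$ small, so that
\begin{equation}\label{eq_tapas}
J(v+t,\pm T)+\theta\w{q}\,'(v+t,\pm T)\neq0
\end{equation}
whenever $\|v\|\leq1$, $t\in\EE_\la$, $\|t\|_-\leq r_0$, $\|J-J_0\|\leq\delta_0$ and $0\leq\theta\leq\theta_0$.

Fix a unit vector $x\perp\EE_\la$ and $r>0$ with $\la\cdot q(x)<r^2\leq r_0^2$. On the compact set
\[
S=\{(sx+t,\tau):\ 0\leq s\leq1,\ t\in\EE_\la,\ \|t\|_-=r,\ |\tau|\leq T\}
\]
we have $\la\cdot\w{q}=s^2\la\cdot q(x)-r^2<0$. So $S$ is not linked, and there is $J$ with $\|J-J_0\|\leq\min\{\delta_0,r\}$ such that $Ju+\theta\w{q}\,'(u)\neq0$ for all $u\in S$ and $\theta\in\RR$.

The cylinder $Z=\{(t,\tau)\in\EE_\la\oplus\RR:\|t\|_-\leq r,\ |\tau|\leq T\}$ has dimension $m$. Consider the maps $Z\to\RR^m$ given by
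\[
\Theta_{s,\theta}(t,\tau)=J(sx+t,\tau)+\theta\w{q}\,'(sx+t,\tau),\qquad0\leq s\leq1,\quad0\leq\theta\leq\theta_0.
\]
By the choice of $J$ and by \eqref{eq_tapas}, none of them vanishes on $\partial Z$. The map $\Theta_{0,0}$ is linear, hence invertible, so all of them have Brouwer degree $\pm1$. Let $(t_0,\tau_0)$ be a zero of $\Theta_{1,0}$ and $(t_1,\tau_1)$ a zero of $\Theta_{1,\theta_0}$. Subtracting the two equations,
\[
\theta_0\big(q'(x+t_1)+\tau_1^2w'\big)=J(t_0-t_1,\tau_0-\tau_1).
\]
Below, the constants in $O(r)$ do not depend on $x$ or $r$. The right side is $2\sigma(\tau_0-\tau_1)w'+O(r)$, and $q'(x+t_1)=q'(x)+O(r)$. Hence $q'(x)-cw'=O(r)$ for some $c\in\RR$. Also $\la\cdot(q(x)-cw)=\la\cdot q(x)=O(r)$ and $\la_0>0$, so $q(x)-cw=O(r)$. Multiplying by $\mu$ gives $1-c=O(r)$. Therefore $|q(x)-w|\leq Cr$, and \eqref{eq_regular} follows as $r^2$ decreases to $\la\cdot q(x)$.
\end{proof}

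\section{Necessary and sufficient conditions for the existence of solutions}\label{sec_conditions}

We begin with the data that are used to prove necessity. Let $\la$ be a proper threshold and $w\in W_e(\la)$. The subspace $V=\{\la,\mu\}^\perp$ has dimension $m-1$, and $\la^\perp=V\oplus\RR w$. Given $\gamma>0$, a subspace $E\subseteq\HH$ of dimension $m-1$ and an isometry $U:E\to V$, take
\begin{equation}\label{eq_datos}
F(x)=q(x)+\gamma U\Pi_Ex,\qquad\beta=w'.
\end{equation}
The corresponding vectors $a_i$ belong to $E$. By Lemma \ref{lema_aprox}, with $y=0$ and $\sigma=1$, every dense subspace contains feasible vectors at which $f_0$ is arbitrarily close to $w_0$. Hence a minimizer $x$, over $\HH$ or over a dense subspace, must satisfy
\begin{equation}\label{eq_alcanza}
q(x)+\gamma U\Pi_Ex=w-\xi\qquad\text{for some }\xi\in\KK.
\end{equation}
For large $\gamma$ the linear term pushes $x$ away from $E$. In this way the data can neutralize up to $m-1$ bound states.

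\begin{prop}\label{prop_nec}
Let $\la$ be a regular proper threshold with $n(\la)\leq m-1$. Let $E\supseteq\EE_\la$ have dimension $m-1$ and satisfy $\N_\la\cap E^\perp=\{0\}$. If $\gamma$ is large enough, then \eqref{eq_alcanza} has no solution.
\end{prop}

\begin{proof}
Suppose that \eqref{eq_alcanza} holds, and write $x=t+v$ with $t\in\EE_\la$ and $v\perp\EE_\la$. Multiplying by $\mu$ and by $\la$ we get
\[
\|x\|^2=1-\mu\cdot\xi\leq1,\qquad\la\cdot q(v)+\la\cdot\xi=-\la\cdot q(t)\leq C\|t\|^2.
\]
Here and below $C$ does not depend on $\gamma$. Both terms on the left of the second relation are nonnegative. Hence $|\xi|\leq C\|t\|^2$ and $1-\|v\|^2=\|t\|^2+\mu\cdot\xi\leq C\|t\|^2$. By \eqref{eq_regular}, also $\big|q(v)-\|v\|^2w\big|\leq C\|t\|$. Therefore
\[
\gamma\|\Pi_Ex\|=|w-\xi-q(x)|\leq C\|t\|\leq C\|\Pi_Ex\|.
\]
For $\gamma>C$ this gives $\Pi_Ex=0$. Then $t=0$, $\xi=0$, $\|x\|=1$ and $\la\cdot q(v)=0$. So $x$ is a unit vector of $\N_\la\cap E^\perp$, which is impossible.
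\end{proof}

For sufficiency we have to control the multipliers on the boundary of $\Lambda$.

\begin{hyp}\label{hyp2}
If $\la$ is a threshold that is not proper and $\kappa(\la)\leq m-1$, then $W_e(\la)\subseteq\KK$.
\end{hyp}

This holds if $P(\la)$ has at least $m$ negative squares for every non-proper $\la\in\Lambda$, which is the natural extension of the indefiniteness assumed in \cite{GMM}. When $\mc{J}=\varnothing$ it concerns only the combinations with $\la_0=0$. For $m=1$ it always holds: one coordinate of $w\in W_e(\la)$ is zero, and $\mu\cdot w=1$ makes the other positive, as required.

\begin{thm}\label{teo_main}
Assume Hypothesis \ref{hyp1}.
\begin{enumerate}[label=\roman*)]
\item If Problem \ref{pb} is solvable for all data, then $n(\la)\geq m$ for every regular proper threshold, and hence for almost every proper threshold.
\item Assume also Hypothesis \ref{hyp2}, and that every proper threshold with $\kappa(\la)\leq m-2$ is regular. Then Problem \ref{pb} is solvable for all data if and only if $n(\la)\geq m$ for every regular proper threshold.
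\end{enumerate}
\end{thm}

\begin{proof}
Item {\it i)} follows from Proposition \ref{prop_nec}, with $E\supseteq\EE_\la\oplus\N_\la$, and from Proposition \ref{prop_ae}.

To prove the sufficiency in {\it ii)}, fix feasible data and let $p=F(y)+\sigma^2w$ be a relaxed solution. By Lemma \ref{lema_relajado} we may assume that $\sigma\neq0$ and $w\notin\KK$. Let $\la$ and $\ell$ be as in Theorem \ref{teo_perdida}. By Hypothesis \ref{hyp2}, $\la$ is proper. It is also regular: by assumption if $\kappa(\la)\leq m-2$, and by Theorem \ref{teo_perdida} if $\kappa(\la)=m-1$. Hence $n(\la)\geq m$, and there are a unit vector $h\in\N_\la$ and $c\in\RR$ with $\ell(h)=cw$. By \eqref{eq_escalar},
\[
F(y+th)=F(y)+(t^2+ct)w,\qquad t\in\RR.
\]
If $t^2+ct=\sigma^2$, then $F(y+th)=p$, and $y+th$ is a minimizer.
\end{proof}

With few constraints, the only irregular thresholds that remain to be examined are positive semidefinite, and these can be handled directly.

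\begin{thm}\label{teo_pocos}
Let $m\leq3$ if $\FF=\CC$, and $m\leq2$ if $\FF=\RR$. Under Hypotheses \ref{hyp1} and \ref{hyp2}, Problem \ref{pb} is solvable for all data if and only if the following conditions hold:
\begin{enumerate}[label=\roman*)]
\item $n(\la)\geq m$ for every regular proper threshold;
\item $\dim\N_\la\geq m$ and $W_e(\la)\subseteq q(\N_\la)$ for every proper threshold with $P(\la)\geq0$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $d=\dim\FF$, so that $m-1\leq d$. For a threshold $\la$ and $w\in W_e(\la)$, let $\pi(p)=p-(\mu\cdot p)w$. On $\la^\perp$ this is the projection onto $V$ along $\RR w$.

Assume that the problem is solvable for all data. Theorem \ref{teo_main} gives {\it i)}. Let $\la$ be a proper threshold with $P(\la)\geq0$, and let $w\in W_e(\la)$. Then \eqref{eq_alcanza} has a solution for every $E$ and $\gamma$. Multiplying by $\la$ and by $\mu$ shows that $\xi=0$, $x\in\N_\la$ and $\|x\|=1$. If $\dim\N_\la\leq m-1$, take $E\supseteq\N_\la$. This gives $\gamma=|w-q(x)|$, which is absurd for large $\gamma$. So $\dim\N_\la\geq m$. If $P(\la)\neq0$, then $\dim\N_\la^\perp\geq d$, so we can take $E\perp\N_\la$, and we obtain $q(x)=w$.

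Suppose now that $P(\la)=0$. The image of the unit sphere under $\pi\circ q$ is a convex subset of $V$. This follows from connectedness if $m\leq2$, and from the Toeplitz--Hausdorff theorem if $m=3$. If this set contains $0$, then $w\in q(\N_\la)$. If not, there is a nonzero $v\in V$ with $v\cdot\pi(q(x))\geq0$ for all $x$. The vector $\eta=v-(v\cdot w)\mu$ satisfies $P(\eta)\geq0$ and $\eta\cdot w=0$. It is not a multiple of $\la$, since $\eta\cdot v\neq0$. Let $t$ be the least real number with $\eta+t\la\in\Lambda$. Then $\eta+t\la$ is a positive semidefinite threshold that is orthogonal to $w$ and not proper. But $w\notin\KK$, because $\la$ is proper and $\la\cdot w=0$. This contradicts Hypothesis \ref{hyp2}, and {\it ii)} is proved.

\smallskip

Conversely, assume {\it i)} and {\it ii)}. Take $p=F(y)+\sigma^2w$, $\ell$ and the proper threshold $\la$ as in the proof of Theorem \ref{teo_main}. The number $\kappa(\la)$ is a multiple of $d$ and is at most $m-1\leq d$, so it equals $m-1$ or $0$. In the first case $\la$ is regular and that proof applies.

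Let $\kappa(\la)=0$ and $m\geq2$. By {\it ii)} there is a unit vector $e\in\N_\la$ with $q(e)=w$. Choose subspaces $M\subseteq\FF e$ and $M\subseteq M_1\subseteq\N_\la$ of dimensions $m-1$ and $m$. The map $\Delta=q+\ell$ sends $\N_\la$ into $\la^\perp$. For each unit vector $u\in M_1$ there is a unique $t(u)>0$ with $\mu\cdot\Delta(t(u)u)=\sigma^2$, and it depends continuously on $u$. Put $\psi(u)=\pi\Delta(t(u)u)\in V$.

On the unit sphere of $M$ we have $\psi(u)=t(u)\,\pi\ell(u)$. If $\pi\ell$ is not injective on $M$, then $\psi$ has a zero there. Otherwise $\psi$ has degree $\pm1$ on that sphere, and so it vanishes somewhere on a hemisphere of $M_1$ bounded by it. At a zero $u$ of $\psi$ we have $\Delta(t(u)u)=\sigma^2w$, that is, $F(y+t(u)u)=p$.
\end{proof}

\begin{ex}\label{ex_curvatura}
Let $(e_k)_{k\geq0}$ be an orthonormal basis of a real Hilbert space, and let $s>1$. Take $m=2$, $\mc{J}=\varnothing$, $A_1=I$, $\mu=(0,1,0)$ and
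\[
A_0e_0=-e_0,\quad A_2e_0=0,\qquad A_0e_k=k^{-s}e_k,\quad A_2e_k=(-1)^kk^{-1}e_k\quad(k\geq1).
\]
Then $W_e=\{(0,1,0)\}$, and the thresholds are the $\la\in\Lambda$ with $\la_1=0$. If $\la_2\neq0$, then $\kappa(\la)=\infty$. For $\la=(1,0,0)$ we have $\kappa(\la)=n(\la)=1$. This threshold is regular if and only if $\PI{A_2x}{x}^2\leq C\PI{A_0x}{x}$ for unit vectors $x\perp e_0$. That inequality holds for $s\leq2$ by Cauchy--Schwarz, and it fails along $(e_k)$ for $s>2$.

By Theorem \ref{teo_pocos}, the problem is solvable for all data exactly when $s>2$. Yet $W_e$, the thresholds, and the values of $\kappa$ and $n$ on them do not depend on $s$. Thus regularity cannot be dropped from Theorem \ref{teo_main}\,{\it i)}.

Lagrangian duality cannot detect this solvability. Take $a_0=a_1=0$, $a_2=e_0$ and $\beta=(1,0)$. The Lagrangian $f_0+\la_1(f_1-1)+\la_2f_2$ has mean value $-1$ at the two points $\pm e_0$, so the dual value is at most $-1$. On the feasible set $f_0>-1$. For $s>2$ the minimum is attained, so there is a duality gap.
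\end{ex}

The distinction between regular and irregular thresholds disappears if the operators are allowed to move.

\begin{thm}\label{teo_estable}
Under Hypothesis \ref{hyp1}, the following conditions are equivalent:
\begin{enumerate}[label=\roman*)]
\item Problem \ref{pb} is solvable for all data for every selfadjoint tuple in a norm neighbourhood of $(A_0,\dots,A_m)$;
\item $\kappa(\la)\geq m$ for every threshold $\la$.
\end{enumerate}
In this case every minimizing sequence has a norm convergent subsequence. The tuples that satisfy these conditions form an open dense subset of the set of tuples that satisfy Hypothesis \ref{hyp1}.
\end{thm}

\begin{proof}
{\it ii)$\to$i)} Condition {\it ii)} says that every unit vector $\la\in\Lambda$ satisfies $\Sigma(\la)>0$ or $\kappa(\la)\geq m$. Both alternatives are open in $(\la,A_0,\dots,A_m)$. By compactness, {\it ii)} is an open condition on the tuple, and so is Hypothesis \ref{hyp1}. Under {\it ii)}, Theorem \ref{teo_perdida} shows that $\sigma=0$ in every representation $F(y)+\sigma^2w$ of a relaxed solution. By Lemma \ref{lema_relajado} the problem has a minimizer, and its value is the relaxed one. The proof of that lemma then shows that minimizing sequences have norm convergent subsequences.

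\smallskip

\noi{\it i)$\to$ii)} Suppose that $\la$ is a threshold with $\kappa(\la)\leq m-1$. Fix $w\in W_e(\la)$ and a basis $\la,\eta^2,\dots,\eta^m$ of $w^\perp$, and let $\delta>0$ be small. Apply Lemma \ref{lema_sucesion} with $w^k=w$ and $E=\EE_\la$. Let $Q$ be the projection onto the closed $\FF$-linear span of the $z_k$, and put $Q_-=\Pi_{\EE_\la}$ and $Q_1=I-Q-Q_-$. Then
\[
\|QP(\eta^j)Q\|\leq C\delta,\qquad\|P(\la)Q\|^2\leq\|P(\la)\|\,\|QP(\la)Q\|\leq C\delta,
\]
where we used that $P(\la)\geq0$ on $\EE_\la^\perp$. Let $T=QTQ$ be a compact positive contraction that is injective on $R(Q)$. Choose a proper $\w{\la}$ with $|\w{\la}-\la|\leq\delta$. Define a new pencil on the basis $\mu,\w{\la},\eta^2,\dots,\eta^m$ by $\w{P}(\mu)=I$ and
\[
\w{P}(\w{\la})=P(\la)Q_-+\delta T+Q_1(P(\la)+\delta I)Q_1,\qquad\w{P}(\eta^j)=P(\eta^j)-QP(\eta^j)Q.
\]
Its coefficients differ from the $A_i$ by $O(\delta^{1/2})$. For this pencil, $\w{\la}$ is a proper threshold with negative subspace $\EE_\la$ and trivial kernel. For unit vectors $x\perp\EE_\la$,
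\[
\big|\langle\w{P}(\eta^j)x,x\rangle\big|^2\leq C\|Q_1x\|^2\leq C\delta^{-1}\langle\w{P}(\w{\la})x,x\rangle.
\]
Hence $\w{\la}$ is regular, the vector in \eqref{eq_regular} being the one that is orthogonal to $\w{\la},\eta^2,\dots,\eta^m$ and has product $1$ with $\mu$. It has at most $m-1$ bound states. By Theorem \ref{teo_main}\,{\it i)}, the perturbed problem is not solvable for all data.

\smallskip

It remains to prove density. Given $\delta>0$, choose a finite subset $Y$ of the hyperplane $\mu\cdot p=1$, within distance $\delta$ of $W_e$, whose convex hull contains $W_e$ in its interior relative to that hyperplane. List each point of $Y$ exactly $m$ times, as $p^1,\dots,p^N$. Lemma \ref{lema_sucesion} provides $z_1,\dots,z_N$ with $|q(z_k)-p^k|\leq2\delta$. Add to $A_i$ the finite rank operator that multiplies $z_k$ by $p^k_i-\PI{A_iz_k}{z_k}$ and vanishes on the orthogonal complement of the $\FF$-span of the $z_k$. It has norm at most $2\delta$, and the modification changes neither $P(\mu)$, nor $W_e$, nor the thresholds.

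A threshold $\la$ is not constant on the hyperplane and vanishes at a point of $W_e$. So $\la\cdot p<0$ for some $p\in Y$. The new $P(\la)$ is negative on the span of the $m$ vectors attached to $p$, which gives {\it ii)}.
\end{proof}

\subsection{Pencils with non-closed ranges}\label{sub_rangos}

We now replace Hypothesis \ref{hyp1} by the weaker assumption, modelled on \cite[\S4]{GMM}, that for some $\mu\in\Lambda$ the operator $P(\mu)$ is injective and $P(\la)\geq0$ for all $\la\in\RR^{m+1}$ near $\mu$. Then $\pm A_i\leq CP(\mu)$, so there are bounded selfadjoint operators $G_i$ with
\[
A_i=WG_iW,\qquad W=P(\mu)^{1/2}.
\]
The pencil $G(\la)=\sum\la_iG_i$ satisfies $G(\mu)=I$. In this subsection $q$, $F$, $\Sigma$, $\kappa$, $n$, $\EE_\la$, $\N_\la$ and the thresholds refer to this pencil.

The vectors $a_i$ are taken in $\sum_jR(A_j)$. The substitution $z=Wx$ turns Problem \ref{pb} into the same problem for the $G_i$, with $z$ restricted to the dense subspace $\mc{R}=R(W)$. Its data $c_i=W^{-1}a_i$ range over $\mc{M}=\sum_jG_j\mc{R}\supseteq\mc{R}$. Consider the condition
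\begin{equation}\tag{R$_\la$}
z\perp\N_\la\quad\text{and}\quad G(\la)z\in\mc{M}\qquad\text{imply}\qquad z\in\mc{R}.
\end{equation}
It is equivalent to the two conditions
\begin{equation}\label{eq_dos}
G(\la)\mc{R}=\mc{M}\cap R(G(\la))\qquad\text{and}\qquad\Pi_{\N_\la}\mc{R}\subseteq\mc{R}.
\end{equation}
Indeed, (R$_\la$) applied to $z=r-\Pi_{\N_\la}r$, with $r\in\mc{R}$, gives the second one, and it clearly gives the first. Conversely, if $G(\la)z=G(\la)r$ and $z\perp\N_\la$, then $z=r-\Pi_{\N_\la}r$.

When $G(\la)$ is invertible, (R$_\la$) is the range additivity $R(P(\la))=\sum_jR(A_j)$. In general it implies that $\N_\la\cap\mc{R}$ is dense in $\N_\la$. In particular $\N_\la\subseteq\mc{R}$ if $\dim\N_\la<\infty$.

\begin{thm}\label{teo_rangos}
Under the assumption of this subsection:
\begin{enumerate}[label=\roman*)]
\item Suppose that Problem \ref{pb} has a solution for all feasible data with $a_i\in\sum_jR(A_j)$. Then {\rm(R$_\la$)} holds for every proper $\la$ with $G(\la)\geq0$, and for every proper $\la$ with $\Sigma(\la)>0$ and $n(\la)\leq m-1$. Moreover, $n(\la)\geq m$ for every regular proper threshold.
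\item Suppose that {\rm(R$_\la$)} holds for every $\la\in\Lambda$ with $\kappa(\la)\leq m-1$, and that the thresholds among these $\la$ are proper and regular and satisfy $n(\la)\geq m$. Then Problem \ref{pb} has a solution for all feasible data with $a_i\in\sum_jR(A_j)$.
\end{enumerate}
\end{thm}

\begin{proof}
{\it i)} Let $\la$ be of one of the first two kinds, and let $y\perp\N_\la$ be nonzero with $G(\la)y\in\mc{M}$. Consider data $c_i\in\mc{M}$ with $\sum\la_ic_i=-G(\la)y$, and $\beta=F'(y)$. Since $\mc{M}$ is dense, the maps $\ell=DF(y)$ obtained in this way are dense among the bounded linear maps $\HH\to\la^\perp$. It suffices to find one that is onto $\la^\perp$ and such that
\begin{equation}\label{eq_unico}
q(h)+\ell(h)=-\xi,\quad\xi\in\KK,\qquad\text{implies}\qquad h=0.
\end{equation}
Indeed, $y$ is then the only minimizer in $\HH$. By Lemma \ref{lema_aprox} with $\sigma=0$, the infimum over $\mc{R}$ is also $f_0(y)$. As it is attained, $y\in\mc{R}$.

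Let $G(\la)\geq0$. The equation in \eqref{eq_unico} forces $\xi=0$ and $h\in\N_\la$. If $\N_\la=\{0\}$, any surjective $\ell$ will do. Otherwise $\la$ and $\mu$ are linearly independent, and we also require $\sum\mu_ic_i=0$. Then $\mu\cdot\ell=2\real\PI{y}{\cdot}$ is not zero, and the remaining freedom allows us to make $\ell$ surjective. This functional vanishes on $\N_\la$, so multiplying the equation by $\mu$ gives $\|h\|^2=0$.

Let now $\Sigma(\la)>0$ and $n(\la)\leq m-1$, with $\la$ not a multiple of $\mu$. Take $E\supseteq\EE_\la\oplus\N_\la$ of dimension $m-1$ and an isometry $U:E\to\{\la,\mu\}^\perp$. Choose a surjective $\ell$ with $\|\ell-\gamma U\Pi_E\|\leq1$. Multiplying the equation in \eqref{eq_unico} by $\mu$ gives $\|h\|\leq|\mu|$. Since $G(\la)+C\Pi_E$ is positive definite for large $C$, multiplying it by $\la$ gives $\|h\|^2+|\xi|\leq C\|\Pi_Eh\|^2$. Hence
\[
\gamma\|\Pi_Eh\|\leq|q(h)|+|\xi|+\|h\|\leq C\|\Pi_Eh\|,
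\]
with $C$ independent of $\gamma$. So $h=0$ if $\gamma$ is large.

Finally, suppose that $\la$ is a regular proper threshold with $n(\la)\leq m-1$. If $-t<0$ is an eigenvalue of $G(\la)$, then $\la+t\mu$ is proper, $\Sigma(\la+t\mu)>0$ and $n(\la+t\mu)\leq m-1$. By what we have just proved, its kernel lies in $\mc{R}$. Hence $\EE_\la\subseteq\mc{R}$. Approximating a basis of $\N_\la$ by vectors of $\mc{R}$, we find $E\subseteq\mc{R}$ as in Proposition \ref{prop_nec}. The data \eqref{eq_datos} are then admissible and there is no minimizer, a contradiction.

\smallskip

\noi{\it ii)} Condition (R$_\mu$) gives $\mc{M}=\mc{R}$. By Theorem \ref{teo_main} there is a minimizer $y\in\HH$. By Proposition \ref{prop_mult} there is $\la\in\Lambda$ with $\kappa(\la)\leq m-1$ and $G(\la)y=-\sum\la_ic_i\in\mc{R}$. Thus $y=y_0+h$ with $y_0\in\mc{R}$ and $h\in\N_\la$. If $\dim\N_\la<\infty$, then $y\in\mc{R}$.

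Otherwise $\la$ is a threshold, hence regular. Let $N_0$ be the span of the vectors $\Pi_{\N_\la}(G_iy_0+c_i)$, a finite dimensional subspace of $\N_\la\cap\mc{R}$. By \eqref{eq_escalar}, the value $F(y_0+h)$, for $h\in\N_\la$, depends only on $\|h\|$ and $\Pi_{N_0}h$. Since $\N_\la\cap\mc{R}$ is infinite dimensional, we can replace $h-\Pi_{N_0}h$ by a vector of the same norm in $\N_\la\cap\mc{R}\cap N_0^\perp$. This gives a minimizer in $\mc{R}$.
\end{proof}

\begin{cor}\label{cor_uno}
Let $A,B$ be indefinite selfadjoint operators with $N(A)\cap N(B)=\{0\}$ and $\{t:A+tB\geq0\}=[\la_-,\la_+]$, where $\la_-<\la_+$. Take $A_0=A$, $A_1=B$, $\mc{J}=\varnothing$ and $\mu=(1,\frac{\la_-+\la_+}{2})$. Then Problem \ref{pb} has a solution for all $\beta\in\RR$ and $a_0,a_1\in R(A)+R(B)$ if and only if the following conditions hold:
\begin{enumerate}[label=\roman*)]
\item $N(A+\la_-B)\neq\{0\}$ and $N(A+\la_+B)\neq\{0\}$;
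\item $R(A+tB)=\big(R(A)+R(B)\big)\cap R\big(WG(1,t)\big)$ for every $t\in[\la_-,\la_+]$;
\item the orthogonal projections onto $N(G(1,\la_\pm))$ leave $\mc{R}$ invariant.
\end{enumerate}
\end{cor}

\begin{proof}
All data are feasible, since $B$ is indefinite. The multipliers with $\kappa=0$ are the positive multiples of $(1,t)$ with $t\in[\la_-,\la_+]$, and they are proper. For interior $t$, $G(1,t)$ is positive definite. So by \eqref{eq_dos}, conditions {\it ii)} and {\it iii)} say that (R$_\la$) holds for all these multipliers.

An endpoint that is not a threshold has a nontrivial kernel. An endpoint that is a threshold is regular, by Proposition \ref{prop_ae}. Under (R$_\la$), the kernel $\N_\la$ is nontrivial if and only if $\N_\la\cap\mc{R}=WN(P(\la))$ is. Now apply Theorem \ref{teo_rangos}.
\end{proof}

In \cite[Thm.~4.10]{GMM}, conditions {\it i)} and {\it ii)} are stated to be sufficient for data in $(R(A)+R(B))\times R(B)$. One case of that proof corrects a solution at one endpoint by a vector from the kernel at the other endpoint, which does not preserve the Lagrange equation. Condition {\it iii)} cannot be omitted, even if $a_1=0$.

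\begin{ex}\label{ex_contra}
Let $T$ be a compact, positive, injective operator on $\ell^2$ with $\|T\|<1$. On $\ell^2\oplus\ell^2\oplus\CC$ put $G=(T-I)\oplus(-I)\oplus1$ and
\[
W(u,v,t)=\tfrac12\big(u+v+T(u-v),\ u+v-T(u-v),\ 2t\big).
\]
Then $W$ is positive and injective, and $\mc{R}=\{(u,v,t):u-v\in R(T)\}$. The operators $B=WGW$ and $A=W(I-2G)W$ are indefinite. Also $A+(2+s)B=W(I+sG)W$, so $[\la_-,\la_+]=[1,3]$.

The difference of the first two components of $(I+sG)(u,v,t)$ is $(1-s)(u-v)+sTu$. Hence $G\mc{R}\subseteq\mc{R}$, and for $s\neq1$ we have $(I+sG)z\in\mc{R}$ only if $z\in\mc{R}$. For $s=1$ we have $(I+G)(u,v,t)=(I+G)(u,u,t)$, with $(u,u,t)\in\mc{R}$. This proves {\it ii)}. The vectors $(0,0,1)$ and $(0,Tu,0)$ of $\mc{R}$ give {\it i)}.

Now take $u\notin R(T)$ and $y=(u,0,0)\notin\mc{R}$. Let $a_0=-W(I+G)y\in R(W^2)$, $a_1=0$ and $\beta=\PI{Gy}{y}<0$. For feasible $x$ and $z=Wx$,
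\[
f_0(x)+3\beta+\PI{(I+G)y}{y}=\PI{(I+G)(z-y)}{z-y}.
\]
The right side has infimum zero, as we see by rescaling a sequence in $\mc{R}$ that tends to $y$. It vanishes only if $z=y+(0,v,0)$. The constraint then reads $\beta-\|v\|^2=\beta$, so $z=y\notin\mc{R}$. There is no minimizer.
\end{ex}

\subsection{Final remarks}

\begin{enumerate}[wide, labelwidth=!, labelindent=0pt]
\item Let $A_0=I$ and $\mc{J}=\varnothing$. Suppose that the essential spectrum of $B_\theta=\sum_{i\geq1}\theta_iA_i$ has a negative point for every nonzero $\theta\in\RR^m$. Solvability for all data then means that every nonempty intersection of quadrics with Hessians $A_1,\dots,A_m$ is proximinal. All thresholds are proper. By Theorem \ref{teo_main}, proximinality forces almost every $B_\theta$ to have at least $m$ eigenvalues at or below the bottom of its essential spectrum. By Theorem \ref{teo_estable}, it holds if every $B_\theta$, $\theta\neq0$, has at least $m$ eigenvalues strictly below it.

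\item Suppose that all the constraints are inequalities and that all the $A_i$ are positive modulo compact operators. Then $W_e\subseteq\KK$, there are no proper thresholds, and Hypothesis \ref{hyp2} holds. Theorem \ref{teo_main} reduces to the classical existence theorem based on weak lower semicontinuity.

\item Under Hypotheses \ref{hyp1} and \ref{hyp2}, what we leave undecided is the effect of irregular proper thresholds with $\kappa(\la)\leq m-2$, when $m\geq4$ in a complex space or $m\geq3$ in a real one. They form a null set by Proposition \ref{prop_ae}, and they are absent on an open dense set of tuples by Theorem \ref{teo_estable}. For non-closed ranges and $m\geq2$, we do not claim that the two halves of Theorem \ref{teo_rangos} coincide.
\end{enumerate}

\section{Appendix: Proof of Proposition \ref{prop_mult}}

The proof combines the penalty method, in the way it is used for abnormal problems in \cite{Arut}, with a degree argument of the kind used by Kaplan and Yorke \cite{KY} to find idempotents in real algebras.

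\begin{proof}
After a translation, and after subtracting constants, we may assume that $y=0$ and $F(0)=0$. Increasing $\mu_0$ slightly and rescaling, we get $\nu\in\Lambda$ with $\nu_0=1$ and $\nu\cdot q$ positive definite. Let $\Omega=\{\beta-\xi':\xi\in\KK\}$ and $\rho(x)=\dist(F'(x),\Omega)$. Since $\nu'\cdot F'(x)\leq\nu'\cdot\beta+|\nu'|\rho(x)$, we have $f_0+\rho^2\geq\nu\cdot F-C$. So $f_0+\rho^2$ is coercive.

Fix a finite dimensional subspace $E$ and $\varepsilon>0$. For $k\geq1$ let $x_k$ minimize
\[
\Phi_k(x)=f_0(x)+\varepsilon\|x\|^2+k\rho(x)^2
\]
over $E$. As $\Phi_k(x_k)\leq\Phi_k(0)=0$, the sequence is bounded and $\rho(x_k)\to0$. Each cluster point $x$ is feasible and satisfies $f_0(x)+\varepsilon\|x\|^2\leq0$. Hence $x_k\to0$.

Let $p^k$ be the point of $\Omega$ nearest to $F'(x_k)$, and put
\[
\la^k=\big(1,\,2k(F'(x_k)-p^k)\big)\in\Lambda,\qquad J_k=DF'(x_k).
\]
The function $\Psi_k=f_0+\varepsilon\|\cdot\|^2+k|F'-p^k|^2$ dominates $\Phi_k$ and agrees with it at $x_k$. So $x_k$ also minimizes $\Psi_k$ over $E$. Its derivative vanishes there, which means that
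\[
\la^k\cdot DF(x_k)h=-2\varepsilon\real\PI{x_k}{h},\qquad h\in E.
\]
Using this we obtain the exact identity
\[
0\leq\Psi_k(x_k+h)-\Psi_k(x_k)=\la^k\cdot q(h)+\varepsilon\|h\|^2+k|J_kh+q'(h)|^2,\qquad h\in E.
\]
Suppose that $h\in E$ and $J_kh+\theta q'(h)=0$. If $\theta\neq0$ apply the identity to $\theta h$, and if $\theta=0$ apply it to $th$ with $t\to0$. In both cases
\[
\la^k\cdot q(h)\geq-\varepsilon\|h\|^2.
\]

Now take $\varepsilon=1/j$, and choose $k=k(j)$ so that $\|x_k\|\leq1/j$. Then $J_k\to DF'(0)$ in norm as $j\to\infty$, and $|\la^k|\geq1$. Any cluster point $\la$ of $\la^k/|\la^k|$ is a unit vector of $\Lambda$ such that $\la\cdot DF(0)$ vanishes on $E$, and $\max_S\la\cdot q\geq0$ for every linked $S\subseteq E$. The unit vectors of $\Lambda$ with these two properties form a nonempty compact set, which decreases as $E$ grows. By the finite intersection property, some $\la$ has both properties for every $E$.

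It remains to show that $\kappa(\la)\leq m-1$. Suppose that $\la\cdot q<0$ on the unit sphere $S$ of a subspace $M$ of dimension $m$. Then $q'$ has no zero on $S$, because $q'(h)=0$ implies $\la\cdot q(h)=\la_0\,\nu\cdot q(h)\geq0$. We show that $S$ is linked, which is a contradiction.

Let $J$ be any linear map into $\RR^m$. If $J|_M$ is not injective, take $h\in S\cap N(J)$ and $\theta=0$. Otherwise, normalizing $(J|_M)^{-1}q'$ gives an even continuous map $S\to S$. Such a map has a fixed point. For $m=1$ it is constant. For $m\geq2$ its degree is even, whereas a map without fixed points is homotopic to the antipodal map. At a fixed point $h$ we have $q'(h)=cJh$ with $c>0$, and we take $\theta=-1/c$.
\end{proof}

\end{document}
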